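# Learning Dynamic Bayesian Networks with Hidden Variables Takes Doubly Exponentially Many Microarrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulation is noisy, and many regulators are not measured. Page and Ong asked how a budget of microarrays should be divided among time series in order to learn a dynamic Bayesian network (DBN), and left hidden variables open. This paper answers the question, up to constants in the exponents, for large noisy Boolean DBNs whose $h$ hidden variables directly regulate at most $2^h$ measured genes. Each series must have length $2^{\Theta(h)}$, and the series together must contain $2^{2^{\Theta(h)}}$ slices. Apart from a factor polynomial in the number of genes, these two conditions are also sufficient. The lower bounds hold with three parents per variable, constant noise and constant accuracy, even when the only unknown is whether one arc activates or represses. Restarting series from a previously observed slice removes one of the two exponentials.

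**Keywords:** dynamic Bayesian networks, hidden variables, experimental design, sample complexity, time series data

## 1 Introduction

A DBN describes a gene regulatory network by giving the probability that each gene is expressed at the next time step as a function of a few parents. Such models are fitted to time series, and each time point costs one microarray. An experimenter must therefore decide how many series to run and how long to make them.

Page and Ong (2004) analyzed this decision for fully observed Boolean DBNs with boundedly many parents. They showed that these networks are PAC-learnable from series of two slices, and not learnable from a single series. Their negative result uses a deterministic counter that leaves one table entry untested for exponentially many steps. Real networks differ from that example in two ways. Genes are noisy, which helps the learner, because noise keeps trying every configuration of every parent set. Many regulators are also hidden, a case that Page and Ong proposed for further work. We determine what happens when both features are present.

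Structure learning for DBNs with hidden variables goes back at least to Friedman, Murphy and Russell (1998). For fully observed noisy dynamics, one trajectory is known to suffice without any mixing assumption (Bresler et al., 2018; Gaitonde et al., 2025). Hidden Markov models can be predicted from modest amounts of information if the error is averaged over time (Sharan et al., 2018) or the process is started in equilibrium (Han et al., 2024). Those guarantees do not cover a specified time after an arbitrary start, which is what Page and Ong require.

The closest result we know is that of Hu and Wager (2023) on off-policy evaluation under partial observation. There the sample size can be exponential in the mixing time, and our upper bound has the same form. Their lower bound uses a long chain of hidden states that must be traversed in order. A noisy DBN has no such chain, because in one step its $h$ hidden variables reach *every* state with probability $2^{-O(h)}$. Fault-tolerant circuits, from von Neumann (1956) to Anshu et al. (2026), cannot prevent these jumps. We know of no earlier lower bound beyond a single exponential in $h$ for predicting networks in which every variable is noisy.

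Our construction stores the counter in the observer's knowledge. What advances at each step is *which* linear function of the hidden state the data determine, and noise in the hidden variables cannot move that counter. The results give three lessons.

First, series can be too short. Below length $2^{\Omega(h)}$, no number of series need reveal anything about a parameter that decides the next slice.

Second, once series have length $2^{O(h)}$, the worst-case requirement is a total budget doubly exponential in $h$, however that budget is divided. With $n$ measured genes, the budget stops being polynomial at $h=\Theta(\log\log n)$.

Third, it matters where series begin. Many series of length $2^{O(h)}$, started shortly before the situation to be predicted, need only a singly exponential budget.

These are worst-case statements, and Section 4 discusses their scope.

## 2 Definitions and Terminology

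**Definition 2.1.** *A Boolean DBN with hidden variables* has slices $(Y_t,Z_t)\in\{0,1\}^n\times\{0,1\}^h$ for $t\ge1$. Only $Y_t$ is observed. Given the slices up to time $t$, the variables of slice $t+1$ are independent. Each follows a conditional probability table (CPT) that depends on its parents in slice $t$ and does not change with time. The DBN is *$\eta$-noisy* if all CPT entries lie in $[\eta,1-\eta]$.

**Definition 2.2.** The class $\mathcal{DBN}_\eta(k,h,b)$ consists of the $\eta$-noisy DBNs with $n$ observed and $h$ hidden variables in which every variable has at most $k$ parents and at most $b$ observed variables have a hidden parent.

The learner knows these bounds but not the graph. We regard $k\ge1$ and $0<\eta\le1/2$ as constants. Distance between distributions means total variation distance. Comparing the probabilities of individual slices would be uninformative, since each is at most $(1-\eta)^n$.

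## 3 Results

### 3.1 Noisy DBN from long series

A *design* $(m,s)$ consists of $m$ independent series of $s$ slices and costs $ms$ microarrays. The first slice of each series, including its hidden part, is drawn from a distribution $D$. A *predictor* maps an observed history to a distribution over the next observed slice.

**Definition 3.1.** A design $(m,s)$ is *$(\epsilon,\delta)$-sufficient* for a class if some learner turns its data into a predictor with the following property, for every target in the class, every $D$ and every $t\ge s$. If the first series is continued to time $t$, then with probability at least $1-\delta$ the prediction from $Y_1,\dots,Y_t$ is within $\epsilon$ of the conditional law of $Y_{t+1}$ given $Y_1,\dots,Y_t$.

The case $m=1$, $t=s$ is the probabilistic form of Page and Ong's definition of learning from a single series. For $0<\epsilon<1$, put
$$W=1+\lceil\eta^{-h}\ln(8/\epsilon)\rceil .$$

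**Theorem 3.2.** *There is a constant $c_1=c_1(k,\eta)$ such that a design is $(\epsilon,\delta)$-sufficient for $\mathcal{DBN}_\eta(k,h,b)$ whenever*
$$s\ge W+2\qquad\text{and}\qquad ms\ge n^2\ln(2n/\delta)\,(8/\epsilon)^{c_1(b+h+1)\eta^{-h}}.$$
*For fixed $h$ and $b$, the learner runs in time polynomial in $n$ and $ms$.*

*Proof.* Let $C^*$ be the set of observed variables with a hidden parent. Let $U^*$ consist of $C^*$, the observed parents of $C^*$, and the observed parents of hidden variables. Then $|U^*|\le u=(k+1)b+kh$.

A *window* is a run of $W$ observed slices. By Lemma 3.3 below, there is a predictor $M^*$ that reads only the latest window and is always within $\epsilon/8$ of the true conditional law. It is the product of the true CPTs outside $C^*$ and a law on $C^*$ that depends only on the variables $U^*$ in the window.

*Statistics.* Put $v=2u+2k(b+1)$, $\rho=\eta^{vW}$ and $\tau=\epsilon/(16n)$. Cut the data into $N\ge ms/(2W+4)$ disjoint blocks of $W+2$ consecutive slices. Each block consists of an initial slice, a window and an *outcome*.

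Consider sets $S,V$ of observed variables with $|S|\le2b+1$ and $|V|\le v$, and an assignment $a$ to $V$ throughout a window. Let $F(S,V,a)$ be the empirical law of the outcome on $S$, among the blocks whose window matches $a$.

Given all earlier data, a block matches $a$ with probability at least $\rho$. By Azuma's inequality, fewer than $\rho N/2$ blocks match with probability at most $e^{-\rho^2N/8}$. For an event $E$ determined by the outcome on $S$, the terms
$$\mathbf 1[\text{match}]\,\bigl(\mathbf 1[E]-\Pr(E\mid\text{observed past})\bigr)$$
are martingale differences bounded by 1. Their sum exceeds $\tau\rho N/2$ in absolute value with probability at most $2e^{-\tau^2\rho^2N/8}$.

There are at most $(n+1)^{2b+1+v}\,2^{vW}\,2^{2^{2b+1}}$ choices of $(S,V,a,E)$, and the logarithm of this number is $O(\rho^{-1}\ln 2n)$. For large $c_1$, our hypothesis makes $N$ exceed any required constant multiple of $\tau^{-2}\rho^{-3}\ln(2n/\delta)$. Hence, with probability at least $1-\delta$:

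$(*)$ Every $F(S,V,a)$ is defined and is within $\tau$ of the average, over the matching blocks, of the true conditional laws on $S$.

*Algorithm.* Try every pair of sets $C,U$ with $|C|\le b$ and $|U|\le u$, as follows.

1. For each $i\notin C$, find a CPT with at most $k$ observed parents that is within $\tau$ of $F(\{i\},V,a)$ for every $V$ containing those parents and every $a$. Reject the pair if there is none.
2. Let $M$ be the product of these CPTs and $F(C,U,\cdot)$.
3. Accept $M$ if its marginal on $S$ is within $\epsilon/2$ of $F(S,V,a)$ for all $S,V,a$ such that $V$ contains $U$ and the chosen parents of $S\setminus C$.

Output any accepted $M$. Step 1 amounts to intersecting intervals, and $2^{vW}\le ms$, so the running time is as stated.

*Correctness.* Assume $(*)$. For $i\notin C^*$ the true CPT passes step 1. Any other CPT that passes is within $2\tau$ of it on every input, as one sees by taking $V$ to be the union of the two parent sets.

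The pair $(C^*,U^*)$ therefore yields a predictor within $\epsilon/8+\tau+2n\tau$ of $M^*$ on every window. Its discrepancy in step 3 is at most $\epsilon/4+2\tau+2n\tau\le\epsilon/2$, so it is accepted.

Now let $M$ be any accepted predictor, and take $S=C\cup C^*$. Let $V$ consist of $U$, $U^*$, the chosen parents of $S\setminus C$ and the true parents of $S\setminus C^*$. Then $|V|\le v$. Comparison with $F(S,V,a)$ shows that the marginals of $M$ and $M^*$ on $S$ differ by at most $\epsilon/2+\epsilon/8+\tau$ on every window.

Under both predictors, the variables outside $S$ are independent of each other and of $S$. They contribute at most $2n\tau=\epsilon/8$. Adding the error $\epsilon/8$ of $M^*$ gives a total below $\epsilon$, simultaneously for all histories. □

The lemma used above is a standard argument on the forgetting of filters (see Douc et al., 2004).

**Lemma 3.3.** *Fix a window $w$ and a prior law $\pi$ for the hidden state in its first slice. Let $P_\pi(\cdot\mid w)$ be the resulting conditional law of the next observed slice. Changing $\pi$ changes this law by at most $\epsilon/8$. For fixed $\pi$, it is the product of the CPTs outside $C^*$ and a law on $C^*$ depending only on the part of $w$ in $U^*$.*

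*Proof.* The posterior weight of a hidden path is proportional to
$$\pi(z_1)\prod_{j<W}Q_j(z_j,z_{j+1})\,q_j(z_j).$$
Here $Q_j\in[\eta^h,1]$ is the hidden transition probability, and $q_j$ is the probability of the values seen on $C^*$ in slice $j+1$. These factors involve only $U^*$, which proves the last assertion.

Under the posterior, the hidden path is a Markov chain. For positive functions $f_j$ that do not depend on $\pi$, its transition probabilities are
$$\frac{Q_j(z,z')f_j(z')}{\sum_{z''}Q_j(z,z'')f_j(z'')}\ \ge\ \eta^h\,\frac{f_j(z')}{\sum_{z''}f_j(z'')}.$$
Two copies can thus be coupled to meet with probability at least $\eta^h$ per step. They differ in slice $W$ with probability at most $(1-\eta^h)^{W-1}\le\epsilon/8$. □

The true conditional law given a longer history is $P_\pi(\cdot\mid w)$ for some $\pi$. Taking $\pi$ uniform defines $M^*$.

### 3.2 Noisy DBN from short series or small budgets

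Both conditions of Theorem 3.2 are needed. This is our main result.

**Theorem 3.4.** *There are absolute constants $c,\eta_0>0$ such that the following holds for all large $h$. Let $k\ge3$, $\eta\le\eta_0$, $b\ge h^2$ and $n\ge2^h$. A design $(m,s)$ with $s\ge3$ is not $(\frac14,\frac14)$-sufficient for $\mathcal{DBN}_\eta(k,h,b)$ if*
$$s\le2^{ch}\qquad\text{or}\qquad ms\le2^{2^{ch}}.$$
*In the first case, and also when $m=1$, it fails already at $t=s$. The failure is witnessed by two networks that differ in a single CPT.*

Two-slice designs fail as well, since they provide less data than three-slice designs.

The construction uses several known tools. Noise is tracked through syndromes, as in secure sketches (Dodis et al., 2008). A value is passed through fresh keys while the observer keeps account of the errors, as in error-correcting teleportation (Knill, 2005). Linear functions are exposed three variables at a time by a randomized encoding (Applebaum et al., 2006). Secret sharing by circuits of linear size follows Druk and Ishai (2014) and Cramer et al. (2015). We prove the forms we need.

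*Proof.* It suffices to treat $k=3$ and $\eta=\eta_0$, a sufficiently small constant. Let $p=\lfloor h/c_0\rfloor$, where the constant $c_0\ge3$ is fixed below, and let $c=1/(2c_0)$. Then $s\le2^p$ or $ms\le2^{2^p}$. The notation $o(1)$ refers to $p\to\infty$.

The learner will fail to predict slice $\ell+1$, where $\ell=s$ if $s\le2^p$ or $m=1$, and $\ell=s+2^p$ otherwise. Put
$$g=\min(\ell-2,\ 2^p-2),\qquad 
\sigma_t=\begin{cases}0&\text{if }\ell-1-g<t<\ell-1,\\ 1&\text{otherwise.}\end{cases}$$

*Algebra.* Addition of bits is modulo 2. Lemma 3.5 supplies linear maps
$$H:\mathbb F_2^{2p}\to\mathbb F_2^p,\qquad G_1,\dots,G_p:\mathbb F_2^{15p}\to\mathbb F_2^{20},\qquad \psi:\mathbb F_2^{15p}\to\mathbb F_2^p,$$
which together need only $O(p)$ two-input XOR gates. Writing $G_J=(G_j)_{j\in J}$, they satisfy:

- **(a)** $Hx\ne0$ for every nonzero $x$ of weight at most $p/10$.
- **(b)** $G_J$ is injective when $|J|\ge0.9p$.
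- **(c)** $\psi$ maps $\ker G_J$ onto $\mathbb F_2^p$ when $|J|\le p/2$.

Let $\omega$ generate the multiplicative group of the field $\mathbb F$ with $2^p$ elements. Identify $\mathbb F$ with $\mathbb F_2^p$ through the basis $1,\omega,\dots,\omega^{p-1}$. Multiplication by $\omega$ then needs at most $p$ XOR gates. Let $\mathrm{tr}:\mathbb F\to\mathbb F_2$ be the trace. Since $\dim\ker H\ge p$, some projection $\phi$ onto $p$ coordinates maps $\ker H$ onto $\mathbb F$.

*Hidden variables.* Slice $t$ contains a key $K_t\in\mathbb F_2^{2p}$, a bit $O_t$, and seeds $\xi_t,\zeta_t\in\mathbb F_2^{15p}$. All of these are fair coins without parents. The slice also contains noisy copies
$$K'_t=K_{t-1}+e_t,\qquad O'_t=O_{t-1}+e'_t.$$
Here and below, noise bits are independent and equal 1 with probability $\eta$. Define two linear functions of the slice, both with values in $\mathbb F_2^p$:
$$A_t=\phi(K_t)+\omega\,\phi(K'_t),$$
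$$B_t=\bigl(\mathrm{tr}\,\phi(K_t),\ \ \mathrm{tr}(\omega^{1-g}\phi(K'_t))+O_t,\ \ 0,\dots,0\bigr).$$

*The unknown arc.* One observed variable, the *readout*, follows
$$X_{t+1}=O'_t+\beta+\text{noise}.$$
The bit $\beta$ is the only difference between our networks $T_0$ and $T_1$.

*Switches.* Lemma 3.8 supplies an observed subnetwork, the *clock*, with no parents outside itself. It contains $p$ *switches*, most of which equal $\sigma_t$ at time $t$ with high probability. Let $J_t$ be the set of switches equal to 1. The *message* of time $t$ is
$$\Bigl(HK_t,\ \ HK'_t,\ \ A_t+\psi\xi_t,\ \ B_t+\psi\zeta_t,\ \ (G_j\xi_t)_{j\notin J_t},\ \ (G_j\zeta_t)_{j\in J_t}\Bigr).$$
Call $t$ a *cut* if $|J_t|\ge p/2$. By (c), the message conceals $A_t$ at cuts and conceals $B_t$ at all other times.

*Reporters.* We expose the message using three parents per variable. Take an XOR circuit with $O(p)$ gates that computes all potential message bits from $K_t,K'_t,O_t,\xi_t,\zeta_t$. Assign a hidden variable $R_x$ of slice $t$ to each node $x$ of the circuit. For an input node it is the input itself. For a gate it is a new fair coin without parents. The *published bits* are:

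- $\Delta_x=R_x+R_y+R_z$, for every gate $x$ with inputs $y,z$;
- $R_x$, for every message bit, where $x$ is the node computing that bit. For the last two parts of the message, switch $j$ selects between corresponding nodes of $G_j\xi_t$ and $G_j\zeta_t$.

Each published bit is a function of at most three variables of slice $t$. For each one, slice $t+1$ contains $p$ observed *reporters*, equal to that bit plus independent noise. Reporters have no children.

For fixed inputs, the map from the gate coins to $\Delta$ is a triangular bijection. So $\Delta$ is uniform, and independent of the inputs, the switches and all other times. The discrepancy between $R_x$ and the true value of node $x$ is zero at inputs. At a gate it equals $\Delta_x$ plus the discrepancies at $y$ and $z$. It is therefore a function of $\Delta$. Thus, given the switches, *the published bits are a fixed invertible function of the message and independent fair coins.*

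Choose $c_0$ so that there are at most $c_0p$ hidden variables and at most $c_0p$ published bits. Then at most $c_0p^2+1\le h^2$ observed variables have hidden parents. Including the clock, there are $O(p4^p)\le2^h$ observed variables. Pad with isolated fair coins to reach exactly $h$ and $n$. Under $D$, the hidden variables are uniform, the clock is in its starting slice, and the remaining variables are zero.

*The data do not reveal $\beta$.* The learner and its predictor see $\ell$ slices of the first series and $s$ slices of each other series. Call a series of $L$ slices *quiet* if successive cuts among times $1,\dots,L-2$ are always less than $g$ apart. Lemma 3.6 shows that, conditional on any quiet run of the clock, the series has the same law under $T_0$ and $T_1$.

If $s\le2^p$, then $g=s-2$ and every series is quiet. The data then have exactly the same law under both networks, whatever $m$ is.

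Otherwise $g=2^p-2$ and $m\ell\le2^{2^p+1}$. In the notation of Lemma 3.8, a series can fail to be quiet in only three ways:

1. The event $\mathcal F$ occurs.
2. It is the first series, and $\mathcal E_t$ occurs for some $t$ with $\ell-1-g\le t\le\ell-1$.
3. The events $\mathcal E_t$ occur at $g-1$ consecutive times.

Indeed, if the first two are excluded, all relevant cuts lie in the initial stretch where $\sigma_t=1$. In that stretch, a time can fail to be a cut only through $\mathcal E_t$. The probability that some series is not quiet is therefore at most
$$m\ell\Bigl(O(2^p)\,4^{-p2^p}+(2\cdot4^{-p})^{g-1}\Bigr)+2^{p+1}4^{-p}=o(1).$$
The clock has the same law in both networks, so the two laws of the data are within $o(1)$ of each other.

*Prediction would reveal $\beta$.* Lemma 3.7 gives a function $\Gamma$ of the first $\ell$ observed slices, the same for both networks, that equals $O_{\ell-1}$ with probability $1-o(1)$. Hence $X_{\ell+1}=\Gamma+\beta$ with probability at least $1-2\eta-o(1)\ge0.99$. By Markov's inequality, with probability at least $0.95$ this event has conditional probability at least $0.8$ given those slices.

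Given a predictor, guess that $\beta$ is $\Gamma$ plus the value of $X_{\ell+1}$ that the predictor finds more likely. The guess is right whenever the conditional probability above is at least $0.8$ and the prediction error is at most $1/4$. A sufficient design would therefore identify $\beta$ with probability at least $0.7$ under each network. This is impossible when the two laws of the data are within $o(1)$. □

It remains to prove the four lemmas.

**Lemma 3.5.** *For all large $p$, there are maps $H,G_1,\dots,G_p,\psi$ with properties (a), (b) and (c), computable with $O(p)$ XOR gates.*

*Proof.* We use the codes of Spielman (1996). There is a constant $\gamma>0$ such that, for every $a$, some linear map $E:\mathbb F_2^a\to\mathbb F_2^{O(a)}$ is computed by $O(a)$ XOR gates and sends each nonzero vector to one with at least a fraction $\gamma$ of ones.

Form a random linear map by choosing its output bits independently. For each output, sample $d$ coordinates of $Ex$ uniformly with replacement and add up a uniformly random subset of them. For $x\ne0$, this bit is unbiased unless all the sampled coordinates vanish, which has probability at most $(1-\gamma)^d$. For a large constant $d$, each output bit thus takes any given value with probability at most $2^{-0.9}$.

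Draw $H$, $G=(G_1,\dots,G_p)$ and the transpose $\psi^{\mathsf T}$ independently in this way. Each uses $O(p)$ gates. So does $\psi$, because reversing the wires of an XOR circuit computes the transpose.

Fewer than $2^{0.6p}$ vectors of length $2p$ have weight at most $p/10$. So (a) fails with probability at most $2^{0.6p-0.9p}$.

For (b), there are at most $2^p$ sets $J$ and $2^{15p}$ nonzero vectors, and $G_J$ has at least $18p$ output bits. The failure probability is at most $2^{16p-16.2p}$.

Property (c) fails only if $\psi^{\mathsf T}y$ lies in the row space of $G_J$ for some $y\ne0$ and some $|J|\le p/2$. That row space has at most $2^{10p}$ elements. The failure probability is at most $2^{2p+10p-13.5p}$.

All three bounds tend to zero. □

**Lemma 3.6.** *Start the hidden variables uniformly, and condition on any values of the clock for which a series of $L$ slices is quiet. The observed slices then have the same law under $T_0$ and $T_1$.*

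*Proof.* The hidden variables are independent of the clock. By the property of the published bits, it suffices to compare the readouts $X_2,\dots,X_L$ together with the messages of times $1,\dots,L-1$.

At a cut, at most $p/2$ of the values $G_j\xi_t$ are shown. By (c), $\psi\xi_t$ is uniform given these values, and so is $A_t+\psi\xi_t$. The message can therefore be generated from $(HK_t,HK'_t,B_t)$ and independent randomness. In the same way, at any other time it can be generated from $(HK_t,HK'_t,A_t)$. We may replace the messages by these *reduced messages*.

Introduce uniform $K_0$ and $O_0$, so that the equations for $K'_t$ and $O'_t$ also hold at $t=1$. Fix all noise bits. We seek $d_0,\dots,d_{L-1}\in\mathbb F$ satisfying
$$\begin{aligned}
d_t&=\omega d_{t-1}&&\text{at non-cuts }1\le t\le L-1,\\
\mathrm{tr}\,d_t&=0&&\text{at cuts }t\le L-1,\\
\mathrm{tr}(\omega^{1-g}d_{t-1})&=1&&\text{at cuts }t\le L-2.
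\end{aligned}$$
The cuts divide $\{0,\dots,L-1\}$ into intervals $[a,t-1]$, each beginning at 0 or at a cut. On such an interval, the first equation determines everything from $d_a$. At most two conditions on $d_a$ remain:
$$\mathrm{tr}\,d_a=0,\qquad \mathrm{tr}(\omega^{t-a-g}d_a)=1.$$
Either one alone can be met. If both are present, then $a$ and $t$ are successive cuts no later than $L-2$, so $0<t-a<g<2^p-1$. Hence $\omega^{t-a-g}\ne1$. Since the trace form is nondegenerate, the two linear functionals are distinct and nonzero. They are thus independent over $\mathbb F_2$, and both conditions can be met.

Choose $x_t\in\ker H$ with $\phi(x_t)=d_t$. Make the following translation of the uniform variables:

- Add $x_t$ to every $K_t$.
- Add 1 to each of $O_0,\dots,O_{L-2}$.
- Add $\mathrm{tr}(\omega^{1-g}d_{L-2})$ to $O_{L-1}$.

The translation preserves their joint law. It leaves unchanged every $HK_t$ and $HK'_t$, every $A_t$ at a non-cut, and every $B_t$ at a cut. It complements each of $X_2,\dots,X_L$. This is exactly the effect of changing $\beta$ on the reduced messages and readouts. □

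**Lemma 3.7.** *There is a function $\Gamma(Y_1,\dots,Y_\ell)$, not depending on $\beta$, that equals $O_{\ell-1}$ with probability $1-o(1)$.*

*Proof.* Put $a=\ell-1-g$. Suppose that, throughout times $a,\dots,\ell-1$:

- at least $0.9p$ switches equal $\sigma_t$;
- most reporters of every published bit are correct;
- each $e_t$ with $t>a$ has weight at most $p/20$.

A majority of reporters fails with probability at most $2^p\eta^{p/2}$. An error $e_t$ is too heavy with probability at most $2^{2p}\eta^{p/20}$. Both bounds are at most $4^{-p}$ for small $\eta_0$. There are fewer than $2^p$ times and $O(p)$ published bits per time. With Lemma 3.8, it follows that the suppositions hold with probability $1-o(1)$.

Under them, the reporters determine the messages of times $a,\dots,\ell-1$. By (b), the messages determine $B_a$, $B_{\ell-1}$, and $A_t$ for $a<t<\ell-1$. They also determine $He_t=HK'_t+HK_{t-1}$ for $a<t\le\ell-1$, and hence $e_t$ itself, by (a). Iterating
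$$\phi(K_t)=\omega\,\phi(K_{t-1})+\omega\,\phi(e_t)+A_t$$
gives $\phi(K'_{\ell-1})=\omega^{g-1}\phi(K_a)+y$ for a known $y\in\mathbb F$. The first bit of $B_a$ and the second bit of $B_{\ell-1}$ therefore add up to $O_{\ell-1}+\mathrm{tr}(\omega^{1-g}y)$. This determines $O_{\ell-1}$. □

The clock is Page and Ong's counter, protected by the multiplexing of von Neumann (1956) and Pippenger (1985).

**Lemma 3.8.** *For small $\eta_0$ and $\ell\le2^{2^p+1}$, there is an $\eta_0$-noisy 2-parent DBN on $O(p4^p)$ variables, with a starting slice and $p$ switches, that has the following property. There are an event $\mathcal F$ and mutually independent events $\mathcal E_1,\dots,\mathcal E_\ell$, with*
$$\Pr(\mathcal F)\le\ell\cdot O(2^p)\,4^{-p2^p},\qquad\Pr(\mathcal E_t)\le2\cdot4^{-p},$$
*such that outside $\mathcal F\cup\mathcal E_t$ at least $0.9p$ switches equal $\sigma_t$ at time $t$.*

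*Proof.* Lemma 3.5 of Page and Ong (2004) gives a deterministic 2-parent network on $3q+1$ variables, one of which is 0 for at least $2^q$ steps and then 1 forever. Starting further along its run gives any shorter delay.

Take two such timers $\theta_1,\theta_2$ with $q=2^p+2$. Add a variable $x_0$ computing $\neg\theta_1\vee\theta_2$, followed by a delay line $x_1,\dots,x_p$. By setting the timers and discarding the first $p+1$ steps, we can make $x_p$ vanish on exactly any prescribed interval of steps up to $\ell$, including the empty interval.

Replace each variable $x$ by a *bundle* of $w_x$ variables. The timer variables and $x_0$ get width $p2^p$, and $x_i$ gets width $p2^{p-i}$. The members of the last bundle are the switches. Each member of a bundle applies the rule of $x$ to the majorities of $d$ fixed samples from each parent bundle.

For a large odd constant $d$, the samples can be fixed so that, whenever at most a tenth of a parent bundle is wrong, at most $w_x/40$ of the corresponding majorities are wrong. To see this, choose them at random. For a given error set, the failure probability is at most $2^{w_x}(2^d10^{-d/2})^{w_x/40}$. A parent bundle has width at most $2w_x$, so a union bound over its error sets succeeds.

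Compute each member by a private complete binary tree of noisy two-input gates, with the member at the root. All trees have the same constant depth $\lambda$. One step of the original network now takes $\lambda$ slices, and each residue class of times modulo $\lambda$ carries a separate run.

On each residue class, $\sigma_t$ vanishes on an interval. Choose the initial state of that run accordingly. Place these states, as unanimous bundles, at the notional times $2-\lambda,\dots,1$. The starting slice holds the resulting noise-free values at all levels of the trees.

Call a bundle *overloaded* at time $t$ if noise struck more than $w_x/20$ of the tree evaluations ending then. This has probability at most $2^{w_x}(2^\lambda\eta_0)^{w_x/20}\le4^{-w_x}$ for small $\eta_0$. Distinct pairs of a bundle and a time involve disjoint noise bits. If a bundle is not overloaded and its parents were at least 90% correct $\lambda$ slices earlier, then it has at most $2w_x/40+w_x/20=w_x/10$ errors.

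Let $\mathcal F$ be the event that some bundle of width $p2^p$ is overloaded by time $\ell$. Let $\mathcal E_t$ be the event that, for some $1\le i\le p$, bundle $x_i$ is overloaded at time $t-(p-i)\lambda$. No overload occurs at times up to 1. The $\mathcal E_t$ involve disjoint noise bits, and
$$\Pr(\mathcal E_t)\le\sum_{j\ge0}4^{-p2^j}\le2\cdot4^{-p}.$$
Outside $\mathcal F$, induction on time shows that the widest bundles are always 90% correct. Outside $\mathcal E_t$ as well, this accuracy passes down the delay line to the switches at time $t$. □

For a single series, the two theorems locate the boundary of polynomial sample size.

**Corollary 3.9.** *Let $k\ge3$, $\eta\le\eta_0$, $h$ be large, and $h^2\le b\le2^h\le n$. Let $r^*$ be the least number such that, for every $r\ge r^*$, slice $r+1$ can be predicted from a single series of length $r$ with $\epsilon=\delta=1/4$. For a constant $c'=c'(k,\eta)$,*
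$$2^{2^{ch}}\ \le\ r^*\ \le\ n^2\ln(2n)\,2^{2^{c'h}}.$$
*Thus $r^*$ is polynomial in $n$ for $h\le\frac1{c'}\log_2\log_2n$, and superpolynomial for $h\ge\frac2c\log_2\log_2n$.*

*Proof.* Apply Theorems 3.2 and 3.4 with $m=1$. □

The lower bound persists if the learner need only succeed from fixed starting points, as in Page and Ong's definition. Lemma 3.7 holds for every hidden starting state. Averaging over those states would therefore give the same impossible guess of $\beta$.

### 3.3 Noisy DBN from restarted series

Suppose now that the experimenter can reproduce an expression profile that has been seen. A *restart* at $y$ is an independent series whose first observed slice is $y$. Its hidden variables are drawn from an unknown law, which may depend on $y$ and gives every hidden state probability at least $\eta^h$.

**Theorem 3.10.** *Let $b$ be unrestricted, and let a series of any length $t\ge W$ be given. Slice $t+1$ can be predicted within $\epsilon$, with probability at least $1-\delta$, using restarts of length $W+1$ that cost*
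$$n\ln(2n)\,\bigl(2^{h+1}/(\epsilon\delta)\bigr)^{O(1)}$$
*further microarrays.*

*Proof.* Condition on the first $t-W+1$ observed slices, and restart at the last of them. Let $P$ be the law of the observed part of a restart. The conditional law of $(Y_{t-W+1},\dots,Y_{t+1})$ is a mixture over the same hidden states, so it is at most $\eta^{-h}P$ pointwise.

Put $\theta=\epsilon\delta\eta^h/32$. Enumerate all graphs, and round the CPT entries and the hidden starting law to sufficiently fine grids. This gives a list of $N$ laws, one of them within $\theta$ of $P$, with $\ln N=O((n+2^h)\ln(nW/\theta))$.

The minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6) selects from such a list a law whose error is at most three times the best error plus $\theta$. It succeeds with probability $1-\delta/2$ from $O(\theta^{-2}\ln(N/\delta))$ samples. We obtain $\hat P$ within $4\theta$ of $P$.

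Predict with $\hat P(\cdot\mid w)$, where $w$ is the latest window of the given series. For a window drawn from $P$, the expected distance between $\hat P(\cdot\mid w)$ and $P(\cdot\mid w)$ is at most twice the distance between the joint laws, hence at most $8\theta$. For the actual window it is at most $8\theta\eta^{-h}=\epsilon\delta/4$. By Markov's inequality, this distance exceeds $\epsilon/2$ with probability at most $\delta/2$. Finally, $P(\cdot\mid w)$ is within $\epsilon/8$ of the true conditional law by Lemma 3.3. □

The remaining exponential is necessary. In the networks of Theorem 3.4 with $g=2^p-2$, every restart of length at most $2^p$ is quiet. If the hidden variables restart uniformly, Lemma 3.6 shows that such restarts carry no information about $\beta$.

## 4 Lessons and Limitations

Noise and hidden variables change the advice on experimental design in opposite directions. With noise alone, Theorem 3.2 shows that one series of polynomial length is enough, so the deterministic counter is no longer an obstacle. With hidden variables, short series may be useless and long ones may need a doubly exponential budget. What survives of the preference for many short series is Theorem 3.10. The series should be about as long as the memory of the hidden variables, and should start near the condition of interest.

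The construction also bears on causal inference. The assumption $n\ge2^h$ served only to make room for the clock. Replace the clock by parentless switches, each equal to 1 with probability $1-\eta$, and take $g=2^p-2$. The networks then have $O(h^2)$ variables in all, and each time is independently a cut with probability at least $1-4^{-p}$. By Lemma 3.6, $2^{2^{ch}}$ passive observations cannot determine whether the arc into the readout activates or represses. By the proof of Lemma 3.7, one experiment that knocks the switches down for $g-1$ steps determines it with high probability.

Our networks are engineered, and we do not suggest that cells compute syndromes. The constant $\eta_0$ in the proof is very small. The theorem shows that few parents, few hidden regulators and noise in every gene do not by themselves justify extrapolating from passive data. Further assumptions are needed, such as that the hidden state can be inferred from a short window. The lower bound also concerns a specified time or intervention, and is compatible with accurate prediction at most times.

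Several questions remain. The lower bounds and Theorem 3.10 allow hidden variables any number of children, but Theorem 3.2 matches the lower bound only when $b\le2^{O(h)}$. We do not know the passive budget when a few hidden variables regulate every gene. We also do not know whether the same bounds hold with two parents. Finally, we have counted microarrays. Our first learner runs in polynomial time only for fixed $h$ and $b$, and the second searches exhaustively.
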